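\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Numerical Neural Operators of Constant Depth and Optimal Size\\ for the Fisher--KPP Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

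\begin{document}
\maketitle

\begin{abstract}
A neural operator can be built by unrolling a finite element scheme. For the terminal-time map of the Fisher--KPP equation on the unit cube in $\R^d$, Zhang obtained in this way an $L^2$ error $\eps$ with depth $O(\eps^{-1}\log(1/\eps))$ and width $O(\eps^{-3d/2})$ in the most favorable case. Two questions remain. Must the depth grow with the accuracy? How many weights are really needed? We answer both. For initial data in $C^s$, with any $s\ge0$, we construct a ReLU neural operator with uniform error $\eps$, depth independent of $\eps$, and $O(\eps^{-d/(2s+2)})$ nonzero weights in total. We also prove that every neural operator with a linear encoder needs this many weights, whatever its depth or activation. The two bounds agree up to a constant factor. No boundedness or convergence of a discrete scheme is assumed, and the data need not be compatible with the boundary condition. The construction replaces time stepping by a fixed number of defect corrections, and it replaces the finest scales of the input by an explicit quadratic correction of the coarser ones.
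\end{abstract}

\section{Introduction}
Neural operators are networks whose inputs and outputs are functions. A standard use is to predict the state of an evolution equation at a time $T$ from its initial state. The architecture of Chen and Chen \cite{chen}, later developed into DeepONet \cite{deeponet}, does this by combining basis networks with coefficients computed from finitely many measurements of the input. For operators known only to be Lipschitz or finitely differentiable, the required size can be exponential in a power of $1/\eps$ \cite{ls}. Useful bounds therefore have to exploit the equation.

For nonlinear parabolic equations such bounds are obtained by emulating a numerical method. Algebraic rates were derived in \cite{lmk} for DeepONets and in \cite{csw} for Fourier neural operators. Furuya, Taniguchi and Okuda \cite{fto} emulated the Picard iteration with depth $O(\log^2(1/\eps))$. Furuya, Ozawa and Wang \cite{fow} reached the same depth with $O(\eps^{-d})$ Laplacian modes for bounded data. Schaeffer \cite{schaeffer} analyzed a fully discrete network of this depth. For polynomial nonlinearities, data of regularity $\gamma$ and errors in a norm of order $\alpha$, his size bound is $O(\eps^{-d/(\gamma-\alpha)-1/\zeta}\log^2(1/\eps))$ with $\zeta\le1$. With weight sharing, $O(\eps^{-d/(\gamma-\alpha)})$ of these parameters are trainable. The last three papers treat more general equations than we do and approximate the whole trajectory.

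Our starting point is the work of Zhang \cite{zhang}, who derived a Chen--Chen operator from the finite element method with forward Euler steps. His main result \cite[Theorem 3]{zhang} concerns the terminal-time map of the Fisher--KPP equation on the unit cube. It assumes that the discrete solutions are uniformly bounded and converge with order $m$ in space. With $\eta=\min\{m,2\}$, it gives an $L^2$ error $O(\eps)$ with
\begin{equation}\label{eq:zhang}
\operatorname{depth}\lesssim\eps^{-2/\eta}\log(1/\eps),\qquad \operatorname{width}\lesssim\eps^{-d/\eta-d}.
\end{equation}

It is natural to ask how much of this cost belongs to the equation and how much to the scheme. We show that for $C^s$ data, where $s=0$ means merely bounded data, an $L^\infty$ error $\eps$ is attained with
\begin{equation}\label{eq:ours}
\operatorname{depth}\lesssim1,\qquad \operatorname{size}\lesssim\eps^{-d/(2s+2)}
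\end{equation}
(Theorem \ref{thm:upper}). The size cannot be reduced by more than a constant factor (Theorem \ref{thm:lower}). As in \cite{zhang}, the input is a vector of finite element coefficients; ours come from $L^2$ projections onto elements of fixed high degree. Corollary \ref{cor:same} improves \eqref{eq:zhang} without changing the encoder of \cite{zhang}.

The exponent $2s+2$ has a classical origin. Johnson, Larsson, Thom\'ee and Wahlbin \cite{jltw} for $s=0$, and Crouzeix, Thom\'ee and Wahlbin \cite{ctw} for $s<2$, showed that it is essentially the sharp order at positive times of the semidiscrete Galerkin method with compatible $H^s$ data. Here we show that it is the exact order for all $s$ and over all linear encoders, and that a network of fixed depth attains it with a bounded number of weights per measurement.

The construction has two parts. The first is a solver of constant depth. It applies defect correction \cite{stetter}, with the scaled defects of nonlinear multigrid \cite{hackbusch}, to a coarse solver obtained by the Maurey--Barron sampling argument \cite{barron}. Each correction gains a fixed power of $\eps$. The solver exceeds linear size by a small power of $\eps$, and the second part removes this excess. It summarizes the finest scales of the input in an effective initial condition, so that the solver can run on a coarser mesh. Effective initial conditions appear in other settings in \cite{roberts,kimlee}. Ours is evaluated using vanishing moments, as in \cite{bcr,alpert}.

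Section \ref{sec:prelim} fixes the conventions, and Section \ref{sec:method} describes the operator. Section \ref{sec:analysis} contains the analysis and the main theorems. The proofs of four auxiliary lemmas are collected in Section \ref{sec:appendix}.

\section{Preliminary}\label{sec:prelim}
Networks are feedforward, with activation $t_+=\max\{t,0\}$. Depth counts affine layers. Size counts all nonzero weights and biases, with no discount for repeated values. Since $t=t_+-(-t)_+$, networks of bounded depth can be run in parallel, and composed a bounded number of times, with total size at most a constant times the sum of their sizes and input dimensions. Clipping to an interval is a network of constant size.

The symbol $\norm{\cdot}$ denotes the supremum norm of a function or a vector, and the induced norm of a matrix. We write $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the $L^1$ and $L^2$ norms and $(\cdot,\cdot)$ for the $L^2$ inner product. Products of vectors are componentwise.

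We need the following variant of Yarotsky's multiplication network \cite{yarotsky}; see also \cite{lsyz}.

\begin{lemma}[Multiplication at fixed depth]\label{lem:mult}
Let $R\ge1$, and let $k\ge1$ and $n\ge2$ be integers. The product on $[-R,R]^2$ is approximated with error $CR^2n^{-2k}$ by a network of depth at most $Ck$ and size at most $Ckn$. The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Let $f(x)=x(1-x)$ on $[0,1]$. Let $f_n$ be its piecewise linear interpolant at the points $i/n$, and let $Z$ be the piecewise linear function with values $0,1,0,1,\dots$ at these points. Then $f=f_n+n^{-2}f\circ Z$. Hence $\sum_{l<k}n^{-2l}f_n\circ Z^{\circ l}$ differs from $f$ by at most $n^{-2k}$. This gives squares after an affine change of variable, and $4xy=(x+y)^2-(x-y)^2$.
\end{proof}

\subsection{Neural operator}
A neural operator is a map
\begin{equation}\label{eq:no}
\calG(v_0)(x)=\sum_{j=1}^N[\NN(\Enc v_0)]_j\,\Phi_j(x),
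\end{equation}
where $\Enc$ is a linear encoder with finitely many coordinates, $\NN$ is the coefficient network, and $\Phi_1,\dots,\Phi_N$ are the basis networks. Its depth is the largest depth of these $N+1$ networks. Its size is the sum of their sizes, and so it also bounds the width once unused neurons are removed. As in \cite{zhang}, the encoder is not part of the network.

\section{Methodology}\label{sec:method}
\subsection{The parabolic problem and its mild form}
Let $\Omega=(0,1)^d$ and $T>0$. We consider
\[
v_t-\Delta v=v-v^2\ \text{ in }\Omega\times(0,T],\qquad v=0\ \text{ on }\partial\Omega,\qquad v(0)=v_0,
\]
and write $G(v_0)=v(T)$. Let $S_t=e^{t(\Delta+1)}$ with Dirichlet conditions. A solution is a bounded function satisfying
\begin{equation}\label{eq:mild}
v(t)=S_tv_0-\int_0^tS_{t-\tau}\,v(\tau)^2\,d\tau .
\end{equation}
If $g_t$ is the heat kernel of the whole space and $f^{\rm odd}$ is the odd $2$-periodic extension of $f$, then $S_tf=e^tg_t*f^{\rm odd}$. The kernel of $S_t$ is symmetric and satisfies $0\le k_t(x,y)\le e^tg_t(x-y)$. For $0<t\le T$, the operator $S_t$ has norm at most $e^T$ on every $L^r$, and
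\begin{equation}\label{eq:heat}
\norm{\partial_i^kS_tf}\le C_kt^{-k/2}\norm f,\qquad
\norm{\partial_t^kS_tf}\le C_kt^{-k}\norm f,\qquad
\norm{S_tf}\le Ct^{-d/2}\norm f_1 .
\end{equation}

\begin{definition}[Admissible data]
Put $C^0=L^\infty(\Omega)$, and $C^s=C^{k,\alpha}(\overline\Omega)$ if $s=k+\alpha$ with $k$ a nonnegative integer and $0<\alpha\le1$. Fix $M\ge1$. The class $\calA^s$ consists of all $v_0$ with $\norm{v_0}_{C^s}\le M$ whose solution exists on $[0,T]$ and is bounded by $M$.
\end{definition}

By the maximum principle, $\calA^s$ contains every nonnegative $v_0$ with $\norm{v_0}_{C^s}\le M$. For sign-changing data some condition is needed, because solutions can blow up.

\subsection{Space and temporal discretizations}\label{sec:disc}
A \emph{partition} is a finite set $\Gamma\subset[0,1]$ containing $0$ and $1$. Its \emph{cells} are the products of $d$ of its intervals. Let $V_q(\Gamma)$ be the space of functions that are polynomials of degree less than $q$ in each variable on every cell. No continuity is imposed. The coefficient vector of such a function lists its values at the tensor Gauss--Legendre nodes.

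We first discretize \eqref{eq:mild} for data in $V_q(\Gamma)$, where $\Gamma$ has $n$ intervals. Fix integers $p\ge\max\{q,3\}$ and $L\ge1$, and for small $\eps>0$ set
\[
\mu=\eps^{1/p},\qquad m_0=\lceil\mu^{-3(d+2)}\rceil .
\]
We write $\poly$ for any quantity bounded by $C\mu^{-c}$, where $C$ may depend on $p$ and the other fixed parameters but \emph{the exponent $c$ depends only on $d$}. For example, $\log(1/\eps)\le p/\mu$ is such a quantity. For any $\theta>0$, taking $p$ large makes $\poly\le C\eps^{-\theta}$.

In space, let $\Gamma'$ consist of $\Gamma$, the points $i/m_0$, and all points $\gamma\pm\eps^2(1+\mu)^k\in[0,1]$ with $\gamma\in\Gamma$ and $k\ge0$. It has $n\cdot\poly$ intervals, and each interval $I$ satisfies
\begin{equation}\label{eq:graded}
|I|\le\eps^2\quad\text{or}\quad|I|\le\mu\dist(I,\Gamma).
\end{equation}
In time, divide $[\eps,T]$ into $L$ equal \emph{slabs}, divide each slab into $m_0$ equal parts, and add the points $\eps(1+\mu)^k\le T$. This gives $\poly$ intervals, each with $|I|\le\mu\inf I$.

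On each space-time cell we use $p$ Gauss--Legendre nodes per direction. For a vector $U$ of nodal values, let $\calI U$ be the cellwise interpolant, extended by zero to $t<\eps$. Then $\norm{\calI U}\le C(p,d)\norm U$. Define a vector $b$ and a matrix $K$ by their values at the nodes:
\begin{equation}\label{eq:K}
b(t,x)=S_tv_0(x),\qquad (KU)(t,x)=-\int_0^tS_{t-\tau}[\calI U(\tau)](x)\,d\tau .
\end{equation}
The discrete problem is the quadratic system $U=b+KU^2$, which has $n^d\poly$ unknowns.

\subsection{The encoder and the representation of the fine scales}\label{sec:enc}
Fix an integer $a>8s+10$ and let $q=a\lceil s+4\rceil$. For a large integer $\nu$ put
\[
\rho=2^{-\nu},\qquad J=a\nu,\qquad J_0=J-\nu,\qquad h=2^{-J}=\rho^a,\qquad\lambda=\rho^{a-2}.
\]
The data are measured at scale $h$, and the equation is solved at the coarser scale $2^{-J_0}=h/\rho=\rho\lambda$.

Let $y_k=\lambda(1+\rho)^{-k}$, for $k$ from $0$ up to the first index with $y_k\le\rho^{2q}$. For $J_0\le j\le J$, let $\Gamma_j$ consist of the multiples of $2^{-j}$ in $[0,1]$ and the points $y_k$ and $1-y_k$. There are $O(\nu2^\nu)$ points $y_k$, so $\Gamma_j$ has $O(2^j)$ intervals. Let $u_j$ be the $L^2$ projection of $v_0$ onto $V_q(\Gamma_j)$. The encoder $\Enc_h$ returns the coefficient vectors of $u_{J_0},\dots,u_J$. It has $O(h^{-d})$ coordinates, all determined by $u_J$.

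Let $\calQ_j$ be the set of cells of $\Gamma_j$ at distance at least $\sqrt\lambda$ from $\partial\Omega$. These are cubes of side $2^{-j}$. For $Q\in\calQ_j$, let $x_Q$ be its center and $\widehat Q$ the cell of $\Gamma_{J_0}$ containing it. Let $\pi_Q$ be the $L^2(Q)$ projection of $v_0$ onto polynomials of total degree less than $s$, viewed as a polynomial on $\R^d$. It is determined by $u_j|_Q$, and it is zero if $s=0$. Set
\[
f_Q=1_Q\,(u_{j+1}-u_j),\qquad
\omega_Q=\{y:|y-x_Q|<2^{(J-j)/2}\,2^{-j}\},\qquad
\Psi f=\int_0^{\lambda^2}e^{2t}g_{2t}*f\,dt .
\]
For $j=J$, which occurs only in the analysis, we put $u_{J+1}=v_0$. The correction is the piecewise constant function
\begin{equation}\label{eq:corr}
c_h=\sum_{j=J_0}^{J-1}\sum_{Q\in\calQ_j}\gamma_Q\frac{1_{\widehat Q}}{|\widehat Q|},\qquad
\gamma_Q=\int_{\omega_Q}(\Psi f_Q)\,(u_j+u_{j+1}-2\pi_Q)\,dy .
\end{equation}
It is a quadratic function of $\Enc_hv_0$. It measures the mass that the term $-v^2$ removes, because of the fine oscillations, before diffusion damps them.

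\subsection{Network structure}
The coefficient network has two stages. The first maps $\Enc_hv_0$ to an approximation of the effective initial condition $u_{J_0}-c_h$. The second solves $U=b+KU^2$ for this initial condition, with $\Gamma=\Gamma_{J_0}$, and returns a few point values at time $T$. The basis networks approximate the corresponding Lagrange basis functions.

\section{Fisher--KPP Study and Analysis}\label{sec:analysis}
Constants, including those in $O(\cdot)$, may depend on fixed parameters such as $d,s,T,M,R,p,q$. They never depend on $\eps$, $\nu$, the partition or the initial condition. In the proofs, $\eps$ is small and $\nu$ is large in terms of the fixed parameters.

\subsection{Preparation for analysis: norms and operator bounds}
A \emph{weight} is a $1$-Lipschitz function $\delta:[0,1]\to[0,1]$ with finitely many zeros, among them $0$ and $1$. Define
\[
\norm f_{k,\delta}=\max_{1\le i\le d}\ \max_{0\le l\le k}\ \norm{\delta(x_i)^l\partial_i^lf},
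\]
where the derivatives are taken weakly on $\{\delta(x_i)>0\}$. The Leibniz rule gives $\norm{fg}_{k,\delta}\le2^k\norm f_{k,\delta}\norm g_{k,\delta}$.

Mixed derivatives will not be needed. Indeed, interpolating one variable at a time shows that tensor interpolation on a box $\prod_iI_i$, with $k$ fixed reference nodes per direction, has uniform error at most
\begin{equation}\label{eq:interp}
C\sum_i\min_{1\le l\le k}|I_i|^l\sup|\partial_i^lf| .
\end{equation}

The next four lemmas use standard techniques and are proved in Section \ref{sec:appendix}. Their constants do not depend on the weight.

\begin{lemma}[Weighted bounds]\label{lem:weight}
For $0<t\le T$ we have $\norm{S_tf}_{k,\delta}\le C\norm f_{k,\delta}$ and $\norm{S_tf}_{k+1,\delta}\le Ct^{-1/2}\norm f_{k,\delta}$.
\end{lemma}

\begin{lemma}[Regularity]\label{lem:reg}
Let $v$ be a solution on $[0,T]$ bounded by $R$, and let $k\ge1$. Then
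\[
\norm{\nabla v(t)}\le Ct^{-1/2},\qquad\norm{\partial_t^kv(t)}\le Ct^{-k},\qquad\norm{v(T)}_{k,\delta}\le C.
\]
If also $\norm{v_0}_{k,\delta}\le R$, then $\norm{v(t)}_{k,\delta}\le C$ for all $t\in[0,T]$.
\end{lemma}

\begin{lemma}[Stability and duality]\label{lem:dual}
Let $v$ be a solution on $[0,T]$ bounded by $R$. There is $c_0=c_0(R,T)>0$ with the following property. If $\norm{\tilde v_0}\le R$ and $\int_0^T\norm{S_t(v_0-\tilde v_0)}\,dt\le c_0$, then the solution $\tilde v$ starting from $\tilde v_0$ exists on $[0,T]$ and is bounded by $C$. Moreover, for each $x_0\in\Omega$ there is a function $z$ on $[0,T/2]\times\Omega$, bounded by $C$, such that with $\sigma=v+\tilde v$,
\begin{align}
&v(T,x_0)-\tilde v(T,x_0)=(v_0-\tilde v_0,z(0)),\label{eq:dual1}\\
&z(t)=S_{t'-t}z(t')-\int_t^{t'}S_{\tau-t}(\sigma z)(\tau)\,d\tau&&(0\le t<t'\le T/2),\label{eq:dual2}\\
&|z(t,y)-z(0,x)|\le C(\sqrt t+|x-y|)&&(0\le t\le T/4).\label{eq:dual3}
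\end{align}
\end{lemma}

\begin{lemma}[Sparse linear maps]\label{lem:sparse}
In the setting of Section \ref{sec:disc}, there is a matrix $\widehat K$ with $\norm{K-\widehat K}\le C\eps$ that is realized by a network of bounded depth and size $n^d\poly$. A network with the same bounds computes $b$ from the coefficients of $v_0\in V_q(\Gamma)$, with error $C\eps\norm{v_0}$.
\end{lemma}

\subsection{Predicted coefficient error}
The following algebraic lemma is the reason that the depth stays bounded. Put $\kappa=1/200$. If $K$ is a square matrix with $\norm K\le\kappa$ and $\norm b\le2$, then $U\mapsto b+KU^2$ is a contraction of the ball $\norm U\le3$. We denote its fixed point by $\calU(b)$. The map $\calU$ is $2$-Lipschitz.

Suppose that the indices $1,\dots,n_*$ are divided into $m$ nonempty groups. Let $P:\R^m\to\R^{n_*}$ copy the $i$-th entry to all indices of group $i$. Let $E:\R^{n_*}\to\R^m$ form a fixed convex combination of the entries in each group. Then $EP=I$ and $\norm E=\norm P=1$.

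\begin{lemma}[Quadratic systems at constant depth]\label{lem:solver}
Fix $p\ge3$ and $C_0$, and let $\mu>0$ be small. Let $K,\widehat K\in\R^{n_*\times n_*}$ and $A\in\R^{m\times m}$ satisfy
\[
\norm K\le\kappa,\qquad\norm A\le\kappa,\qquad\norm{K-PAE}\le\mu^2,\qquad\norm{K-\widehat K}\le C_0\mu^p .
\]
Suppose that $\widehat K$ is realized by a network of depth at most $C_0$ and size $W$. Then $\calU$ is approximated on $\{\norm b\le1\}$ with error $C\mu^p$ by a network of depth at most $C$ and size at most $C(W+(n_*+m^3)\mu^{-5})$. Here $C$ depends only on $p$ and $C_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $m$ unknowns.} Let $\norm b\le2$, and let $\widetilde U$ be the fixed point with $PAE$ in place of $K$. Then $\norm{\widetilde U-\calU(b)}\le C\mu^2$. Write $\widetilde U=b+Py$ with $y=AE(\widetilde U^2)$. Since $Py$ is constant on each group, $E(\widetilde U^2)=E(b^2)+2yEb+y^2$. Hence $\zeta=E\widetilde U=Eb+y$ satisfies
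\begin{equation}\label{eq:coarse}
\zeta=\beta+A\zeta^2,\qquad\beta=Eb+A\bigl(E(b^2)-(Eb)^2\bigr),\qquad\widetilde U=b+P(\zeta-Eb).
\end{equation}
Here $\norm\beta\le2+4\kappa$ and $\norm\zeta\le3$.

\emph{Step 2: one hidden layer suffices for $\beta\mapsto\zeta$.} Let $\norm\beta\le3$. Define $\zeta^{(1)}=\beta$ and $\zeta^{(k)}=A\sum_{l=1}^{k-1}\zeta^{(l)}\zeta^{(k-l)}$. Each component of $\zeta^{(k)}$ is a homogeneous polynomial of degree $k$ in $\beta$. By the Catalan recursion, the absolute values of its coefficients sum to at most $(4\kappa)^{k-1}=50^{1-k}$. Thus $\sum_k\zeta^{(k)}$ converges absolutely, has norm at most $4$, and solves $\zeta=\beta+A\zeta^2$. It is the only solution of norm at most $4$, because $8\kappa<1$.

With independent uniform signs $\xi_l$, polarization gives
\[
\beta_{i_1}\cdots\beta_{i_k}=\frac{(3k)^k}{k!}\,\mathbb E\Bigl[\xi_1\cdots\xi_k\Bigl(\frac1{3k}\sum_{l=1}^k\xi_l\beta_{i_l}\Bigr)^k\Bigr],\qquad\frac{(3k)^k}{k!}\le9^k .
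\]
For $|t|\le1$ we have $t=t_+-(-t)_+$ and, if $k\ge2$,
\[
t^k=k(k-1)\int_0^1\tau^{k-2}\bigl[(t-\tau)_++(-1)^k(-t-\tau)_+\bigr]d\tau .
\]
Therefore $\zeta_i(\beta)=\int(w\cdot\beta-\tau)_+\,d\varrho_i(w,\tau)$, where $\varrho_i$ is a signed measure on $\{\sum_l|w_l|\le1/3\}\times[0,1]$. Its total variation is at most $\sum_k2k\,9^k\,50^{1-k}$, an absolute constant. The integrand lies in $[0,1]$ and is $1$-Lipschitz in $\beta$.

Draw $n_1$ independent samples from the normalization of $|\varrho_i|$ and form the unbiased empirical mean. By Hoeffding's inequality, its error at a given $\beta$ exceeds $\mu^2$ with probability at most $2\exp(-cn_1\mu^4)$. The cube $[-3,3]^m$ has a $\mu^2$-net with $(C\mu^{-2})^m$ points. So for $n_1=\lceil Cm\mu^{-5}\rceil$, some sample has error $O(\mu^2)$ on the whole cube. The $m$ components together use $O(m^3\mu^{-5})$ weights.

We compute the squares in the formula for $\beta$ by Lemma \ref{lem:mult}, with error $O(\mu^2)$. The computed $\beta$ stays in $[-3,3]^m$. By \eqref{eq:coarse} we obtain a network $\calU_0$ of bounded depth and size $O((n_*+m^3)\mu^{-5})$ with
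\begin{equation}\label{eq:U0}
\norm{\calU_0(b)-\calU(b)}\le C\mu^2\qquad(\norm b\le2).
\end{equation}

\emph{Step 3: defect correction.} Let $\norm b\le1$, $U=\calU(b)$ and $D=(I-2K\operatorname{diag}U)^{-1}$, so that $\norm D\le2$. For $\norm r\le1$, the difference $Y=\calU(b+r)-U$ satisfies $Y=Dr+DKY^2$ and $\norm Y\le2\norm r$. Together with \eqref{eq:U0}, this gives
\begin{equation}\label{eq:lin}
\calU_0(b+r)-\calU_0(b)=Dr+O(\norm r^2+\mu^2).
\end{equation}
Start from $U_0=\calU_0(b)$, and for $0\le k\le p-3$ set
\[
U_{k+1}=U_k+\mu^{k+1}\bigl[\calU_0(b+\mu^{-k-1}r_k)-\calU_0(b)\bigr].
\]
Here $r_k$ is the defect $b+KU_k^2-U_k$, computed with error $O(\mu^p)$ by means of $\widehat K$ and Lemma \ref{lem:mult} on $[-4,4]$. Each square costs bounded depth and $O(1/\mu)$ weights.

We claim that $e_k=U-U_k$ is $O(\mu^{k+2})$. This is \eqref{eq:U0} for $k=0$. Suppose that it holds for $k$. Then $\norm{U_k}\le4$, and the exact defect equals $e_k-2K(Ue_k)+Ke_k^2$. Hence $Dr_k=e_k+O(\mu^{k+3})$ and $\mu^{-k-1}r_k=O(\mu)$. By \eqref{eq:lin},
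\[
U_{k+1}=U_k+Dr_k+O(\mu^{k+3})=U+O(\mu^{k+3}).
\]
The network returns $U_{p-2}$. The number of steps is fixed, so all constants remain bounded.
\end{proof}

\subsection{Approximation for finite element data}

\begin{proposition}\label{prop:fe}
Fix $q\ge1$, $R\ge1$ and $\theta>0$. Let $\Gamma$ be a partition with $n$ intervals, and let $\eps$ be small. There is a neural operator of depth at most $C$, whose input is the coefficient vector in $V_q(\Gamma)$, such that $\norm{G(v_0)-\calG(v_0)}\le C\eps$ for every $v_0\in V_q(\Gamma)$ whose solution is bounded by $R$ on $[0,T]$. The coefficient network has size at most $Cn^d\eps^{-\theta}$. The number and the total size of the basis networks are at most $C\eps^{-\theta}$.
\end{proposition}

\begin{proof}
We use the discretization of Section \ref{sec:disc}. It is enough to obtain the bounds $n^d\poly$ and $\poly$, and then to take $p$ large.

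\emph{Consistency.} Let $\delta=\dist(\cdot,\Gamma)$. Markov's inequality on each cell gives $\norm{v_0}_{p,\delta}\le C$. By Lemma \ref{lem:reg}, both $f=v$ and $f=v^2$ satisfy
\[
\norm{f(t)}_{p,\delta}\le C,\qquad\norm{\partial_t^pf(t)}\le Ct^{-p},\qquad\norm{\nabla f(t)}\le C\eps^{-1/2}\qquad(\eps\le t\le T).
\]
By \eqref{eq:graded} and \eqref{eq:interp}, their interpolation errors on $[\eps,T]\times\Omega$ are $O(\mu^p+\eps^{3/2})=O(\eps)$. The interval $[0,\eps]$ contributes $O(\eps)$ to the integral in \eqref{eq:mild}. So the vector $U^*$ of nodal values of $v$ satisfies
\begin{equation}\label{eq:cons}
U^*=b+K(U^*)^2+O(\eps).
\end{equation}

\emph{Coarse approximation.} Order the nodes by slabs. Then $K=(K_{\ell\ell'})$ is block lower triangular, with $\norm K\le C$ and $\norm{K_{\ell\ell}}\le C/L$, where $C$ is independent of $L$. Fix $L$ so that $3R\norm{K_{\ell\ell}}\le\kappa/2$.

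The uniform grids divide the $\ell$-th space-time slab into $m=m_0^{d+1}$ boxes $X_i$, each a union of cells. Group the nodes by boxes, and let $(EU)_i$ be the mean of $\calI U$ over $X_i$. This is a convex combination because Gauss weights are positive.

The block $K_{\ell\ell}$ integrates $\calI U$ against the kernel $-1_{\tau<t}\,k_{t-\tau}(x,y)$. Multiply this kernel by the piecewise linear cutoff that vanishes for $t-\tau\le\mu^3$ and equals one for $t-\tau\ge2\mu^3$. This changes the matrix by $O(\mu^3)$ in norm. By the image formula, the new kernel $\tilde k$ has Lipschitz constant $O(\mu^{-3(d/2+1)})$. The boxes have diameter $O(\mu^{3(d+2)})$, so freezing both arguments of $\tilde k$ at the box centers $o_i$ costs another $O(\mu^3)$. With $A_{ii'}=\tilde k(o_i,o_{i'})|X_{i'}|$ we get
\[
\norm{K_{\ell\ell}-PAE}\le C\mu^3,\qquad\norm A=\norm{E(PAE)P}\le\norm{K_{\ell\ell}}+C\mu^3 .
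\]
By this and Lemma \ref{lem:sparse}, the matrix $3RK_{\ell\ell}$ satisfies the hypotheses of Lemma \ref{lem:solver}.

\emph{Solution slab by slab.} Put $b_\ell^*=U_\ell^*-K_{\ell\ell}(U_\ell^*)^2$. Then $\norm{b_\ell^*}\le2R$ and $U_\ell^*=3R\,\calU(b_\ell^*/3R)$, where $\calU$ is the fixed point map of $3RK_{\ell\ell}$. By \eqref{eq:cons},
\[
b_\ell^*=b_\ell+\sum_{\ell'<\ell}K_{\ell\ell'}(U^*_{\ell'})^2+O(\eps).
\]
Suppose that the earlier blocks of $U^*$ have been computed with error $O(\eps)$. Lemmas \ref{lem:mult} and \ref{lem:sparse} then give $b_\ell^*$ with error $O(\eps)$, and the computed vector has norm at most $3R$. Lemma \ref{lem:solver} and the Lipschitz continuity of $\calU$ give $U_\ell^*$ with error $O(\eps)$. After $L$ steps we have $U^*+O(\eps)$, using bounded depth and $n^d\poly$ weights.

\emph{Basis networks.} Apply the spatial refinement of Section \ref{sec:disc} to the partition $\{0,1\}$. On the resulting mesh, let $\phi_1,\dots,\phi_N$ be the continuous tensor Lagrange basis of degree $p-1$, with nodes $x_j$ equally spaced in each cell. Then $N=\poly$ and $\sum_j|\phi_j|\le C$. Lemma \ref{lem:reg} with $\delta(x)=\min\{x,1-x\}$, together with \eqref{eq:graded} and \eqref{eq:interp}, gives
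\[
\Bigl\|v(T)-\sum_jv(T,x_j)\phi_j\Bigr\|\le C\eps .
\]
The last layer of $\NN$ evaluates the interpolant of the computed vector at $(T,x_j)$, using any closed cell that contains this point. This returns $v(T,x_j)+O(\eps)$ with $O(N)$ weights.

A univariate basis function can be written as $\phi(x)=\phi(0)+\sum_I[\phi(\operatorname{clip}_Ix)-\phi(\inf I)]$, and at most two intervals $I$ contribute. So $\phi_j$ is a polynomial, of bounded degree and with bounded coefficients, in at most $2d$ variables $\operatorname{clip}_{[0,1]}((x_i-\inf I)/|I|)$. The tolerance $\eps/N$ is bounded below by a fixed power of $\mu$. Hence Lemma \ref{lem:mult} gives a network $\Phi_j$ of bounded depth and size $O(1/\mu)$ with $\norm{\Phi_j-\phi_j}\le\eps/N$. The coefficients are bounded, so replacing each $\phi_j$ by $\Phi_j$ adds an error $O(\eps)$.
\end{proof}

\subsection{Encoding error}\label{sec:encerr}
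We now use the notation of Section \ref{sec:enc} and the weight $\delta(x)=\min\{\lambda,x,1-x\}$.

Let $v_0\in\calA^s$. The $L^2$ projection onto polynomials on a box is bounded in the supremum norm, and by affine invariance the bound does not depend on the box. Taylor's theorem therefore gives
\begin{equation}\label{eq:proj}
\norm{v_0-u_j}\le C2^{-js},\qquad\norm{f_Q}\le C2^{-js}\quad(Q\in\calQ_j).
\end{equation}
The spaces $V_q(\Gamma_j)$ are nested, so $f_Q$ is orthogonal to all polynomials of degree less than $q$ in each variable. We say that such a function has \emph{vanishing moments}.

We also need a smoothed version $v^\flat$ of $v_0$. Project $v_0$ onto polynomials of total degree less than $s$ on overlapping cubes in $\Omega$ of side comparable to $\lambda$, and glue the results with a smooth partition of unity. The derivatives of order $k$ of the result are $O(\lambda^{-k}\norm{v_0})$. Hence
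\begin{equation}\label{eq:flat}
\norm{v^\flat}_{q,\delta}\le C,\qquad\norm{v_0-v^\flat}\le C\lambda^s .
\end{equation}

The next lemma identifies the leading effect of the unresolved part of the data. It needs the second bound in \eqref{eq:flat} only in $L^2$.

\begin{lemma}[Leading term]\label{lem:lead}
Let $v_0\in\calA^0$, and suppose that $\norm{v^\flat}_{q,\delta}\le C$ and $\norm{v_0-v^\flat}_2\le C\lambda^s$. Let $\tilde v_0=u_{J_0}-\hat c$ with $\norm{\hat c}\le C\lambda^{2s+2}$. Then Lemma \ref{lem:dual} applies to $v_0$ and $\tilde v_0$, and
\[
(v_0-u_{J_0},z(0))=-B(v_0-u_{J_0},\,v_0+u_{J_0}-2v^\flat)+O(\lambda^{2s+4}),
\]
where $B$ is the symmetric bilinear form $B(f,F)=\int_0^{\lambda^2}\bigl(z(t),S_tf\cdot S_tF\bigr)\,dt$.
\end{lemma}

\begin{proof}
The function $w=v_0-u_{J_0}$ is bounded and has mean zero on cells with sides at most $\lambda$. The $L^1$ Poincar\'e inequality on these cells gives $|S_tw(x)|\le C\lambda\norm{\nabla_yk_t(x,\cdot)}_1\le C\lambda t^{-1/2}$. Since $v_0-\tilde v_0=w+\hat c$, Lemma \ref{lem:dual} applies for small $\lambda$.

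For $r\ge0$ introduce the following norm on $L^\infty(\Omega)$:
\[
[f]_r=\norm f+\inf_{f=f_1+f_2}\bigl(\norm{f_1}_{q,\delta}+\lambda^{-r}\norm{f_2}_2\bigr).
\]
We have $[f]_0\le2\norm f$, and $[f]_r\le[f]_{r'}\le\lambda^{r-r'}[f]_r$ for $r\le r'$. Writing $fF=f_1F_1+(f_1F_2+f_2F)$ shows that $[fF]_r\le C[f]_r[F]_r$. Lemma \ref{lem:weight} gives $[S_tf]_r\le C[f]_r$. For $t\ge\lambda^2$, the bounds \eqref{eq:heat} and $\delta\le\lambda$ give the stronger estimate $[S_tf]_r\le C\norm f$. Splitting the integral at $\tau=\lambda^2$, we conclude that
\begin{equation}\label{eq:gain}
\Bigl[\int_0^tS_\tau f(\tau)\,d\tau\Bigr]_{r+2}\le C\sup_\tau\,[f(\tau)]_r\qquad(t\le T).
\end{equation}

Every interval $I$ of $\Gamma_{J_0}$ either satisfies $|I|\le\rho\inf_I\delta$ or lies within $\rho^{2q}$ of an endpoint of $[0,1]$. Interpolate $f_1$ on the cells all of whose sides are of the first kind, and use zero on the others. By \eqref{eq:interp}, the $L^2$ distance from $f_1$ to $V_q(\Gamma_{J_0})$ is at most $C\rho^q\norm{f_1}_{q,\delta}$. Also $\rho^q\le\lambda^{s+4}$. Taking $f_1=v^\flat$ shows that $\norm w_2\le C\lambda^s$. As $w$ is orthogonal to $V_q(\Gamma_{J_0})$, it follows that
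\begin{equation}\label{eq:pair}
|(w,f)|\le C\lambda^{2s+4}[f]_{s+4}\qquad\text{for all }f\in L^\infty(\Omega).
\end{equation}

Both $[v_0]_s$ and $[\tilde v_0]_s$ are bounded. By \eqref{eq:mild} and \eqref{eq:gain}, a bound on $\sup_t[v(t)]_r$ implies one on $\sup_t[v(t)]_{\min\{r+2,s\}}$. Starting from $r=0$, we find
\[
[v(t)]_s\le C,\qquad[v(t)-S_tv_0]_{s+2}\le C,
\]
and likewise for $\tilde v$. Put $F=v_0+u_{J_0}-2v^\flat$. Since $[v^\flat]_{s+2}$ and $[\hat c]_{s+2}$ are bounded, we get
\[
[\sigma(t)]_s\le C,\qquad\sigma(t)=S_tF+\sigma_1(t),\qquad[\sigma_1(t)]_{s+2}\le C .
\]
For $r\le s$, formula \eqref{eq:dual2} with $t'=t+\lambda^2$ now gives $[z(t)]_{r+2}\le C+C\sup_{t\le\tau\le t+\lambda^2}[z(\tau)]_r$. A bounded number of applications yields $[z(t)]_{s+2}\le C$ for $t\le T/4$. Finally,
\[
z(0)=S_{\lambda^2}z(\lambda^2)-\int_0^{\lambda^2}S_t(\sigma_1z)(t)\,dt-\int_0^{\lambda^2}S_t\bigl(z(t)S_tF\bigr)\,dt .
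\]
The first two terms are bounded in $[\cdot]_{s+4}$, so \eqref{eq:pair} applies to them. Pairing the last term with $w$ gives $-B(w,F)$.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
Let $v_0\in\calA^s$, $J_0\le j\le J$ and $Q\in\calQ_j$. If $f$ is supported in $Q$ and has vanishing moments, then for every $r\ge0$,
\[
\int_{\{y\in\Omega:\,|y-x_Q|\ge r2^{-j}\}}|\Psi f|\,|u_j+u_{j+1}-2\pi_Q|\,dy\le C\norm f\,|Q|\,2^{-j(s+2)}(1+r)^{s+2-q}.
\]
\end{lemma}

\begin{proof}
First let $Q$ be the unit cube centered at $0$, and let $\norm f\le1$. Subtracting a Taylor polynomial of the Gaussian gives $|g_{2t}*f(y)|\le\min\{1,Ct^{-(d+q)/2}\}$ for all $y$. For $|y|\ge\sqrt d$ it gives $|g_{2t}*f(y)|\le Ct^{-(d+q)/2}e^{-c|y|^2/t}$. Integrating over $t>0$ and rescaling, we obtain in general
\[
|\Psi f(y)|\le C\norm f\,4^{-j}(1+2^j|y-x_Q|)^{2-d-q}.
\]
On $Q$, the polynomial $\pi_Q$ differs by $O(2^{-js})$ from the Taylor polynomial of $v_0$ at $x_Q$. Both have degree less than $s$, so their difference at any $y$ is $O(2^{-js}(1+2^j|y-x_Q|)^s)$. With \eqref{eq:proj} this gives
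\[
|u_j+u_{j+1}-2\pi_Q|(y)\le C2^{-js}(1+2^j|y-x_Q|)^s\qquad(y\in\Omega).
\]
Multiply the two bounds and integrate.
\end{proof}

Taking $r=0$ and using \eqref{eq:proj}, we find
\begin{equation}\label{eq:gamma}
|\gamma_Q|\le C|Q|\,2^{-j(2s+2)},\qquad\norm{c_h}+\sum_{j<J}\sum_{Q\in\calQ_j}|\gamma_Q|\le C\lambda^{2s+2}.
\end{equation}
The next proposition shows that the corrected coarse data are as accurate as the fine data.

\begin{proposition}[Effective initial condition]\label{prop:eff}
Let $v_0\in\calA^s$ and $\norm{\hat c-c_h}\le Ch^{2s+2}$. Then the solution starting from $u_{J_0}-\hat c$ is bounded by $C$ on $[0,T]$, and
\[
\norm{G(v_0)-G(u_{J_0}-\hat c)}\le Ch^{2s+2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:flat} and \eqref{eq:gamma}, Lemma \ref{lem:lead} applies, and this gives the boundedness. Fix $x_0\in\Omega$ and the corresponding $z$. Put $z_Q=z(0,x_Q)$ and $F_j=u_j+u_{j+1}-2v^\flat$, so that $\norm{F_j}\le C\lambda^s$. Since $B$ is symmetric and $u_{J+1}=v_0$, telescoping gives
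\[
B(v_0-u_{J_0},v_0+u_{J_0}-2v^\flat)=\sum_{j=J_0}^JB(u_{j+1}-u_j,F_j).
\]
The cells of $\Gamma_j$ outside $\calQ_j$ have total volume $O(\sqrt\lambda)$, and $|B(f,F)|\le C\lambda^2\norm f_1\norm F$. Hence
\[
B(u_{j+1}-u_j,F_j)=\sum_{Q\in\calQ_j}B(f_Q,F_j)+O(\lambda^{2s+5/2}).
\]
We simplify $B(f_Q,F_j)$ in three steps.

First, for $t\le\lambda^2$, the estimate \eqref{eq:dual3} and the Gaussian bound on $k_t$ give $\norm{(z(t)-z_Q)S_tf_Q}_1\le C\lambda\norm{f_Q}_1$. Therefore
\[
B(f_Q,F_j)=z_Q\int_0^{\lambda^2}(S_{2t}f_Q,F_j)\,dt+O(|Q|\lambda^{2s+3}).
\]

Second, $v^\flat$ may be dropped from $F_j$. Indeed, $\delta=\lambda$ on the sides of $Q$, and these have length at most $\rho\lambda$. So the vanishing moments, Lemma \ref{lem:weight} and \eqref{eq:interp} give $(f_Q,S_{2t}v^\flat)=O(|Q|\lambda^s\rho^q)=O(|Q|\lambda^{2s+4})$.

Third, $Q$ is at distance at least $\sqrt\lambda$ from $\partial\Omega$. For $t\le\lambda^2$ this implies
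\[
\int_{\R^d\setminus\Omega}|g_{2t}*f_Q|\,(1+|y|)^s\,dy\le Ce^{-c/\lambda}|Q| .
\]
On $\Omega$, the difference $S_{2t}f_Q-e^{2t}g_{2t}*f_Q$ is a signed sum of reflected pieces of $e^{2t}g_{2t}*f_Q$ from outside $\Omega$. Its $L^1$ norm thus obeys the same bound. Moreover $\int_{\R^d}(\Psi f_Q)\pi_Q=0$, because Gaussian convolution does not raise the degree of a polynomial, and $|\pi_Q(y)|\le C(1+|y|)^s$. Combining the three steps,
\[
B(f_Q,F_j)=z_Q\int_\Omega(\Psi f_Q)(u_j+u_{j+1}-2\pi_Q)\,dy+O(|Q|\lambda^{2s+3}).
\]

If $j=J$, the last integral is $O(|Q|h^{2s+2})$ by Lemma \ref{lem:local} with $r=0$. If $j<J$, we use that lemma with $r=2^{(J-j)/2}$. Since $q\ge5s+8$, the integral differs from $\gamma_Q$ by at most
\[
C|Q|\,2^{-j(2s+2)}2^{-(J-j)(2s+3)}=C|Q|\,h^{2s+2}\,2^{-(J-j)}.
\]
Summing over the cubes and the $\nu+1$ levels, and using Lemma \ref{lem:lead}, we obtain
\[
(v_0-u_{J_0},z(0))=-\sum_{j<J}\sum_{Q\in\calQ_j}z_Q\gamma_Q+O\bigl(h^{2s+2}+\nu\lambda^{2s+5/2}\bigr).
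\]
On the other hand, the mean of $z(0)$ over $\widehat Q$ is $z_Q+O(\lambda)$. So \eqref{eq:corr} and \eqref{eq:gamma} give
\[
(\hat c,z(0))=\sum_{j<J}\sum_{Q\in\calQ_j}z_Q\gamma_Q+O\bigl(h^{2s+2}+\lambda^{2s+3}\bigr).
\]
The two sums cancel in \eqref{eq:dual1}. Finally, $\nu\lambda^{2s+5/2}=\nu\rho^{a/2-4s-5}h^{2s+2}\le Ch^{2s+2}$, because $a>8s+10$.
\end{proof}

\begin{lemma}[Cost of the correction]\label{lem:cost}
There is a network of bounded depth and size $O(h^{-d})$ that, for every $v_0\in\calA^s$, maps $\Enc_hv_0$ to the coefficients of a function $u_{J_0}-\hat c\in V_q(\Gamma_{J_0})$ with $\norm{\hat c-c_h}\le Ch^{2s+2}$.
\end{lemma}

\begin{proof}
Let $j<J$ and $Q\in\calQ_j$. Consider the functions in $V_q(\Gamma_{j+1})$ that are supported in $Q$ and have vanishing moments. They form a space of fixed dimension. Choose a basis $(\psi_i)$ by translating and dilating one fixed basis on the unit cube. By \eqref{eq:proj}, $f_Q=2^{-js}\sum_i\alpha_i\psi_i$ with $|\alpha_i|\le C$. Hence
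\[
\gamma_Q=|Q|\,2^{-j(2s+2)}\sum_i\alpha_i\beta_i,\qquad
\beta_i=\frac{2^{j(s+2)}}{|Q|}\int_{\omega_Q}(\Psi\psi_i)(u_j+u_{j+1}-2\pi_Q)\,dy,
\]
and $|\beta_i|\le C$ by Lemma \ref{lem:local}.

The ball $\omega_Q$ has radius at most $\lambda$, so it meets only the uniform part of the mesh. Thus $\alpha_i$ and $\beta_i$ are linear forms in $O(2^{(J-j)d/2})$ coordinates of $\Enc_hv_0$. Apply Lemma \ref{lem:mult} with $n=2^{\lceil(J-j)/2\rceil}$ and $k=\lceil2s+3\rceil$. It computes $\alpha_i\beta_i$ with error $O(2^{-(J-j)(2s+3)})$, using bounded depth and $O(2^{(J-j)/2})$ weights.

The resulting error in $\gamma_Q$ is $O(|Q|h^{2s+2}2^{-(J-j)})$. Inserting the computed values in \eqref{eq:corr} therefore gives $\norm{\hat c-c_h}\le Ch^{2s+2}$. The total size is at most $C\sum_{j\le J}2^{jd}2^{(J-j)d/2}\le C2^{Jd}$.
\end{proof}

\subsection{Full operator approximation}

\begin{theorem}\label{thm:upper}
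Let $d\ge1$, $s\ge0$, $T>0$, $M\ge1$ and $\theta>0$. There is a constant $C=C(d,s,T,M,\theta)$ with the following property. For every $0<\eps<1/2$ there is a ReLU neural operator $\calG_\eps$ of the form \eqref{eq:no}, with the finite element encoder $\Enc_h$ and $h\sim\eps^{1/(2s+2)}$, such that
\[
\sup_{v_0\in\calA^s}\norm{G(v_0)-\calG_\eps(v_0)}_{L^\infty(\Omega)}\le\eps,\qquad
\operatorname{depth}(\calG_\eps)\le C,\qquad
\operatorname{size}(\calG_\eps)\le C\eps^{-d/(2s+2)} .
\]
The number and the total size of the basis networks are at most $C\eps^{-\theta}$.
\end{theorem}

\begin{proof}
Take $a=\lceil8s\rceil+11$. We may assume that $\theta\le1/(a(2s+2))$. Let $\eps'=h^{2s+2}$, so that $(\eps')^{-\theta}\le1/\rho$.

The network of Lemma \ref{lem:cost} produces a function $\tilde v_0\in V_q(\Gamma_{J_0})$. By Proposition \ref{prop:eff}, the solution starting from $\tilde v_0$ is bounded by a constant $R$, and $\norm{G(v_0)-G(\tilde v_0)}\le C\eps'$. Compose this network with the operator of Proposition \ref{prop:fe} for $\Gamma=\Gamma_{J_0}$ and accuracy $\eps'$. The composition has bounded depth and error at most $C_1\eps'$.

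The partition $\Gamma_{J_0}$ has $O(\rho/h)$ intervals. Hence the total size is at most
\[
Ch^{-d}+C(\rho/h)^d\rho^{-1}\le Ch^{-d}.
\]
Choose the least $\nu$ that is large enough for the preceding results and satisfies $C_1\eps'\le\eps$. Consecutive values of $h$ have the fixed ratio $2^a$, so $\eps'\sim\eps$.
\end{proof}

The first corollary keeps the input used in \cite{zhang}.

\begin{corollary}[Standard finite element encoder]\label{cor:same}
Let $\calA\subset\calA^0$. Suppose that each $v_0\in\calA$ is encoded by the nodal coefficients of a continuous $P_r$ function $v^0_H$ on a shape-regular, quasi-uniform simplicial mesh of size $H$, with $\norm{v^0_H}\le C$ and $\norm{v_0-v^0_H}_2\le CH^m$. Let $\eta=\min\{m,2\}$ and $H\sim\eps^{1/\eta}$. Then some ReLU neural operator with this encoder has $L^\infty$ error $O(\eps)$ on $\calA$, bounded depth, and size $O(\eps^{-d/\eta}\log(1/\eps))$.
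\end{corollary}

\begin{proof}
By \eqref{eq:heat}, $\norm{S_t(v_0-v_H^0)}\le C\min\{1,\eps t^{-d/2}\}$, so Lemma \ref{lem:dual} applies for small $\eps$. It shows that $v_H^0\in\calA^0$ with a larger $M$, and that $\norm{G(v_0)-G(v_H^0)}\le C\eps$. Apply Theorem \ref{thm:upper} with $s=0$ to $v_H^0$, so that $h\sim\eps^{1/2}\gtrsim H$.

It remains to compute $\Enc_hv_H^0$. Refining $\Gamma_j$ by a uniform grid of spacing comparable to $H$ produces $O(H^{-d})$ cells, each meeting a bounded number of simplices. So each of the $O(\log(1/\eps))$ projections is given by a matrix with $O(H^{-d})$ nonzero entries.
\end{proof}

\begin{corollary}[Sobolev data]\label{cor:sob}
Let $s,\theta>0$. On the class $\{v_0\in\calA^0:\norm{v_0}_{H^s}\le M\}$, an $L^\infty$ error $\eps$ is attained with bounded depth and size $O(\eps^{-d/(2s+2)-\theta})$.
\end{corollary}

\begin{proof}
The function $v^\flat$ of Section \ref{sec:encerr} still satisfies $\norm{v^\flat}_{q,\delta}\le C$. On a cube of side $\lambda$, polynomials of degree less than $s$ approximate $v_0$ in $L^2$ within $C\lambda^s$ times its local $H^s$ seminorm \cite{ds}. Hence $\norm{v_0-v^\flat}_2\le C\lambda^s$.

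Lemma \ref{lem:lead} with $\hat c=0$ and the bound $|B(f,F)|\le C\lambda^2\norm f_2\norm F_2$ give $\norm{G(v_0)-G(u_{J_0})}\le C\lambda^{2s+2}$. Take $\lambda^{2s+2}$ comparable to a small multiple of $\eps$, and apply Proposition \ref{prop:fe} to $u_{J_0}$ with $\theta/2$ in place of $\theta$. Here $n=O(\lambda^{-(a-1)/(a-2)})$, so the claim follows by choosing $a$ large.
\end{proof}

\begin{remark}[What is improved]
The two conditions on the encoding in Corollary \ref{cor:same} are contained in the hypotheses of \cite{zhang}. In the best case $\eta=2$, the bounds \eqref{eq:zhang} are depth $\eps^{-1}\log(1/\eps)$ and width $\eps^{-3d/2}$, and further smoothness does not reduce them. Theorem \ref{thm:upper} gives constant depth, with total size $\eps^{-d/2}$ for bounded data and $\eps^{-d/6}$ for $C^2$ data. The basis networks dominate the width in \eqref{eq:zhang}, whereas here their cost is negligible.
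\end{remark}

\subsection{Lower bound}
We use the usual principle of information-based complexity \cite{tww}: inputs with the same encoding receive the same prediction. The sign of the quadratic term prevents the effects of hidden oscillations from cancelling.

\begin{theorem}\label{thm:lower}
Let $s\ge0$. There is $c=c(d,s,T)>0$ such that for every $n\ge1$, every linear encoder $\Enc$ with $n$ coordinates, and every map $\mathcal D:\R^n\to L^1(\Omega)$, some $v_0\in\calA^s\cap C_c^\infty(\Omega)$ with $0\le v_0\le1$ satisfies
\[
\norm{G(v_0)-\mathcal D(\Enc v_0)}_1\ge c\,n^{-(2s+2)/d}.
\]
Consequently, for small $\eps$, every neural operator \eqref{eq:no} with $L^1$ error at most $\eps$ on $\calA^s$ has size at least $c'\eps^{-d/(2s+2)}$, for any depth and any activation.
\end{theorem}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega_0=[\frac14,\frac34]^d$. Let $k=\lceil(2n)^{1/d}\rceil$, and divide $\Omega_0$ into $k^d$ cubes of side $h=1/(2k)$. Let $\chi_i$ be the copy of $\chi$ rescaled to the $i$-th cube. For $\xi\in[-1,1]^{k^d}$ put $w=\beta h^s\sum_i\xi_i\chi_i$. The supports are disjoint, so $\norm w_{C^s}\le C\beta$. For a small fixed $\beta=\beta(d,s)>0$, the three functions $\beta\chi$ and $\beta\chi\pm w$ take values in $[0,1]$ and belong to $\calA^s$.

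Choose $\xi$ to be a vertex of the polytope $\{\xi\in[-1,1]^{k^d}:\Enc w=0\}$. At most $n$ of its coordinates lie in $(-1,1)$. Otherwise we could move in both directions along a kernel vector supported on these coordinates. Hence $|w|=\beta h^s$ on a set $X\subset\Omega_0$ of measure at least $4^{-d}/2$.

Let $v$ and $v^\pm$ be the solutions starting from $\beta\chi$ and $\beta\chi\pm w$. They take values in $[0,1]$. Put $\bar v=(v^++v^-)/2$ and $Y=(v^+-v^-)/2$. By \eqref{eq:mild},
\[
Y(t)=S_tw-2\int_0^tS_{t-\tau}(\bar vY)(\tau)\,d\tau .
\]
It follows that $\norm{Y(t)}\le C\norm w$ and $\norm{Y(t)-w}\le Ct(\norm{\Delta w}+\norm w)\le C\beta th^{s-2}$. So $|Y(t)|\ge\beta h^s/2$ on $X$ for $t\le c_1h^2$, where $c_1\in(0,T]$ is a constant.

The function $e=v-\bar v$ has zero initial and boundary values and solves
\[
e_t-\Delta e=(1-v-\bar v)e+Y^2 .
\]
The maximum principle gives $e\ge0$. Testing with $\varphi=\prod_i\sin(\pi x_i)$ yields
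\[
\frac d{dt}(e,\varphi)\ge-(d\pi^2+1)(e,\varphi)+(Y^2,\varphi).
\]
Since $\varphi$ is bounded below on $\Omega_0$, we obtain $\norm{e(T)}_1\ge(e(T),\varphi)\ge ch^{2s+2}$.

The three inputs have the same encoding, and $e(T)=v(T)-\frac12(v^+(T)+v^-(T))$. So at least one of them has prediction error at least $\norm{e(T)}_1/2$. This proves the first claim. The second follows because a coefficient network of size $W$ depends on at most $W$ coordinates of its input.
\end{proof}

\section{Conclusion}
For the terminal-time map of the Fisher--KPP equation on $\calA^s$, the least size of a neural operator with a linear encoder and error $\eps$ is of exact order $\eps^{-d/(2s+2)}$. This holds in every $L^r$ norm with $1\le r\le\infty$, and the order is attained at a depth independent of $\eps$. The results concern approximation only. The depth and the constants depend on $d,s,T,M$ and have not been optimized, and we make no claim about training.

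\section{Appendix}\label{sec:appendix}
\subsection{Proof of Lemma \ref{lem:weight}}
Up to the factor $e^t$, the operator $S_t$ is a product of one-dimensional heat semigroups. Those acting in directions other than $i$ are contractions and commute with $\delta(x_i)^l\partial_i^l$. So we may take $d=1$.

Fix $x$ with $r=\delta(x)>0$. The interval $[x-r/2,x+r/2]$ lies in $(0,1)$, and $\delta\ge r/2$ on it. Let $\chi$ be a smooth cutoff at scale $r$, supported in this interval and equal to one within $r/4$ of $x$. Then $\norm{(\chi f)^{(l)}}\le Cr^{-l}\norm f_{k,\delta}$ for $l\le k$. Hence
\[
|\partial^lg_t*(\chi f)|\le Cr^{-l}\norm f_{k,\delta}\quad(l\le k),\qquad
|\partial^{k+1}g_t*(\chi f)|\le Ct^{-1/2}r^{-k}\norm f_{k,\delta}.
\]
The remainder $(1-\chi)f^{\rm odd}$ vanishes within $r/4$ of $x$. Its contribution to the $l$-th derivative at $x$ is at most $\norm f\int_{|y|\ge r/4}|g_t^{(l)}|\,dy\le C_lr^{-l}\norm f$, for every $l$ and $t$. Since $r\le1$ and $t\le T$, both claims follow. \qed

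\subsection{Proof of Lemma \ref{lem:reg}}
The gradient bound follows from \eqref{eq:mild} and \eqref{eq:heat}. Restarting \eqref{eq:mild} at a time $t'<t$ and using Lemma \ref{lem:weight} gives
\[
\norm{v(t)}_{l+1,\delta}\le\norm{S_{t-t'}v(t')}_{l+1,\delta}+C\sup_{t'\le\tau\le t}\norm{v(\tau)}_{l,\delta}^2 .
\]
With $t'=0$, induction on $l$ proves the last claim. For general data, bound the first term by $C(t-t')^{-1/2}\norm{v(t')}_{l,\delta}$. Induction then shows that $\norm{v(t)}_{l,\delta}\le C$ for $t\ge T(1-2^{-l})$, and in particular at $t=T$.

For the time derivatives, let $\Sigma=\{\zeta\in\mathbb C:0<|\zeta|<t_0,\ |\arg\zeta|<\pi/4\}$ with $t_0\le1$. The formula $S_\zeta f=e^\zeta g_\zeta*f^{\rm odd}$ defines a holomorphic family on $\Sigma$, with norm at most $2^{d/4}e$ on $L^\infty$. If $\norm f\le R$ and $t_0=t_0(R,d)$ is small, then
\[
F\longmapsto S_\zeta f-\zeta\int_0^1S_{(1-\tau)\zeta}F(\tau\zeta)^2\,d\tau
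\]
is a contraction of a ball of bounded holomorphic $L^\infty$-valued functions on $\Sigma$. By uniqueness, its fixed point extends the solution starting from $f$. Apply this to $f=v(t-t_1)$ with $t_1=\frac12\min\{t,t_0\}$. It follows that $v$ has a bounded holomorphic extension to the disc of radius $t_1/2$ about $t$. Cauchy's estimate completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:dual}}
The difference $e=v-\tilde v$ satisfies
\begin{equation}\label{eq:diff}
e(t)=S_te(0)-\int_0^tS_{t-\tau}(\sigma e)(\tau)\,d\tau .
\end{equation}
Let $R'=R+2R\exp(T)+1$ and $y(t)=e(t)-S_te(0)$. As long as $\norm{\tilde v}\le R'$, we have $\norm{y(t)}\le Cc_0+C\int_0^t\norm{y(\tau)}\,d\tau$. For small $c_0$, Gronwall's inequality gives $\norm y\le1/2$, and so $\norm{\tilde v}\le R'-1/2$. By continuation, $\tilde v$ exists on $[0,T]$ and is bounded by $R'$.

Now regard \eqref{eq:diff} as a linear equation with given coefficient $\sigma$, and start it at time $T/2$ from an arbitrary $f$. Its Neumann series shows that the solution at time $T$ is bounded pointwise by $CS_{T/2}|f|\le C\norm f_1$. Its value at $x_0$ is therefore $(f,z(T/2))$ for some function $z(T/2)$ bounded by $C$.

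Define $z$ on $[0,T/2)$ as the bounded solution of the linear Volterra equation \eqref{eq:dual2} with $t'=T/2$. The semigroup property gives \eqref{eq:dual2} for all $t'$. Pair \eqref{eq:diff} at time $T/2$ with $z(T/2)$, and use \eqref{eq:dual2} to eliminate $S_{T/2-\tau}z(T/2)$. By symmetry of $S_t$ and Fubini's theorem,
\[
(e(T/2),z(T/2))=(e(0),z(0))+\int_0^{T/2}\bigl[(e,\sigma z)-(\sigma e,z)\bigr]d\tau=(e(0),z(0)).
\]
This is \eqref{eq:dual1}.

For $t\le T/4$, formulas \eqref{eq:dual2} and \eqref{eq:heat} show that $\norm{\nabla z(t)}\le C$ and that $z(t)$ vanishes on $\partial\Omega$. Its odd extension is thus Lipschitz, so $\norm{S_tz(t)-z(t)}\le C\sqrt t$. Since $z(0)=S_tz(t)+O(t)$, the estimate \eqref{eq:dual3} follows. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}
The idea is that of the fast Gauss transform \cite{gs}. Let $n'=n\cdot\poly$ be the number of intervals of $\Gamma'$. For $0<t\le T$, let $H_t$ map the coefficient vector of $f\in V_p(\Gamma')$ to the values of $S_tf$ at the spatial nodes.

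Suppose first that $d=1$. Divide $[0,1]$ into equal auxiliary intervals of length between $\mu\sqrt t/2$ and $\mu\sqrt t$, and interpolate $S_tf$ at $p$ Gauss nodes in each. By \eqref{eq:heat} the error is $O(\mu^p\norm f)$. Evaluating this interpolant at the $pn'$ spatial nodes takes $O(n')$ weights and involves only $O(n')$ auxiliary nodes $\xi$.

For each such $\xi$, restrict the integral defining $S_tf(\xi)$ to the window $|y-\xi|\le\sqrt t/\mu$. The error is at most $Ce^{-1/(4\mu^2)}\norm f\le C\eps\norm f$. The number of intervals of $\Gamma'$ meeting a window exceeds the number of points of $\Gamma'$ in it by at most one. Each point lies in $O(\mu^{-2})$ windows. So the truncated integrals take $O(n'\mu^{-2})$ weights in total.

Thus $H_t$ is within $O(\eps)$ of a product of two matrices with $n\cdot\poly$ nonzero entries. In dimension $d$, we apply the one-dimensional construction along all grid lines, one direction at a time. The one-dimensional maps have bounded norm, so the error remains $O(\eps)$. This uses $2d$ linear layers and $n^d\poly$ weights.

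The inclusion $V_q(\Gamma)\subset V_p(\Gamma')$ has a bounded number of entries per row, and there are $\poly$ time nodes. This proves the claim for $b$.

For $K$, let $t_i$ be the time nodes and $\ell_i$ the piecewise Lagrange functions in time, extended by zero to $[0,\eps)$. By \eqref{eq:heat}, $S_\tau=\sum_k\ell_k(\tau)S_{t_k}+O(\eps)$ in operator norm for $\eps\le\tau\le T$, and the interval $[0,\eps)$ contributes $O(\eps)$ to the integral in \eqref{eq:K}. Writing $U_l$ for the part of $U$ at time $t_l$, we obtain
\[
(KU)_i=\sum_{k,l}w_{ikl}H_{t_k}U_l+O(\eps\norm U),\qquad w_{ikl}=-\int_0^{t_i}\ell_k(t_i-\tau)\ell_l(\tau)\,d\tau .
\]
Here $\sum_{k,l}|w_{ikl}|\le C$, and there are $\poly$ triples $(i,k,l)$. Replacing each $H_{t_k}$ by its sparse factorization defines $\widehat K$. \qed

\end{document}
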